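# The Computational Cost of Autonomous Cross-Domain Transfer from a Random Knowledge Repository

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner can reuse its knowledge in a new domain only after working out how that knowledge maps into the domain. Bou Ammar *et al.* [2015] proposed learning such mappings without supervision, by factoring each policy into a domain projection, a shared repository, and a sparse code. Their guarantees concern stability. They leave open how much computation it takes to find a useful mapping.

We study this question for a known $d\times k$ Gaussian repository, random $r$-sparse sign codes, and a new domain of dimension $m\le d$. Each of $T\le k^{1-\varepsilon}/r^2$ tasks supplies $n$ rollouts with Gaussian gradient noise, where $Cr\log k\le n\le m$. The cost is governed by the exponent
$$\Lambda=dm\,(r\log k/n)^2 .$$
For any well-conditioned projection, an algorithm running in time $e^{O(\Lambda)}$ has vanishing error once $T\gg dm/n$ and $n\gg r\log k$. For a uniformly random projection in this regime, $\Theta(\Lambda)$ is the polynomial degree needed to tell the correct repository from an unrelated one, even with unlimited processing of the new domain's data. Below that degree, learners satisfying a mild moment bound do asymptotically no better than single-task learning. On a narrower range of parameters, the partite hypergraph planted clique conjecture implies that every polynomial-time learner fails to transfer.

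## 1 Introduction

Lifelong reinforcement learning (RL) aims to make each new control problem cheaper to solve than the last. When tasks share a state and action space, an agent can store reusable policy components and describe each new policy by a few of them [Ruvolo & Eaton, 2013; Bou Ammar *et al.*, 2014]. When the spaces differ, the components must first be translated. Early systems obtained the translation from a human [Taylor *et al.*, 2007].

Bou Ammar *et al.* [2015] sought transfer that is both autonomous and efficient. They write the policy parameters of a task as $\theta=\Psi Ls$, where $L$ is shared by all domains, $\Psi$ belongs to one domain, and $s$ is sparse. They also give convergence guarantees for their updates. However, convergence does not show that the learned $\Psi$ helps.

The difficulty is circular. Given $\Psi$, the codes can be found by sparse regression, and given the codes, $\Psi$ can be found by least squares. An autonomous agent starts with neither.

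We quantify the cost of breaking this circle in the Gaussian model of Section 4. The agent is given $L$ exactly, which is the most that earlier domains could have taught it. With $\Lambda$ as in the abstract, we prove three results.

1. **Transfer is possible in time $e^{O(\Lambda)}$.** Suppose $\Psi$ is well conditioned, $n\ge Cr\log k$, and $Tr^2\le k$. Our algorithm has normalized error $O(dm/(nT)+r\log k/n)$ (Theorem 1). For comparison, single-task learning has error at least $1/2$ when $\Psi$ has orthonormal rows.

2. **The required degree is $\Theta(\Lambda)$.** Suppose $\Psi$ is uniformly random and $Tr^2\le k^{1-\varepsilon}$. Polynomials of degree $c_\varepsilon\Lambda$ in $L$ cannot distinguish $L$ from an independent copy. Under a moment bound, they cannot improve on single-task learning either (Theorem 2). Degree $O(\Lambda)$ does distinguish the two repositories once $n\ge Cr\log k$ and $T\ge 8dm/n$ (Theorem 3). The two bounds match up to constants, including their logarithms.

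3. **The obstacle extends beyond polynomials.** Assume the partite hypergraph planted clique conjecture. For every fixed $a$, there are instances with at least $d^a$ tasks on which our algorithm has error $o(1)$, while every polynomial-time learner has error $1-o(1)$ (Theorem 4).

## 2 Background on Policy Estimates and Low-Degree Algorithms

The learner of Bou Ammar *et al.* [2015, Equation 5] summarizes each task by a single-task policy estimate and a quadratic model of its return. We work with the isotropic version of that model. Policy $\theta$ earns $-\frac12\|\theta-\theta_t\|^2$ on task $t$, and each rollout reports the gradient plus independent $N(0,mI_m)$ noise. Wherever the gradients are evaluated, $n$ rollouts are then equivalent to one estimate $\alpha_t\sim N(\theta_t,(m/n)I_m)$.

Polynomials of bounded degree are a standard restricted model of computation for statistical problems [Hopkins, 2018; Kunisky *et al.*, 2019]. In many problems, degree $D$ has the same reach as the best known algorithms with running time about $e^{D}$, up to logarithms in the exponent. This correspondence has exceptions [Buhai *et al.*, 2025], and none of our theorems assumes it.

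We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The constants $c,C$ may change from line to line. Besides elementary Gaussian tail and matrix norm bounds [Vershynin, 2018], we use three facts.

**(F1)** $\Pr(\chi^2_u\ge 2u+3x)\le e^{-x}$ [Laurent & Massart, 2000]. Hence the maximum $H$ of $N$ variables, each stochastically dominated by $\chi^2_u$, satisfies $\mathbb E(H-2u-3\log N)_+\le3$.

**(F2)** If $O$ is uniform on $SO(d)$, $d\ge3$, and $F$ is $a$-Lipschitz in Frobenius norm, then $\|F(O)-\mathbb EF(O)\|_q\le C_0a\sqrt{q/d}$ for $q\ge1$ [Meckes, 2019, Theorem 5.17].

**(F3)** For independent standard Gaussian vectors $x,x'$, we have $\|x^\top Mx'\|_q\le C(\sqrt q\|M\|_F+q\|M\|)$ [Vershynin, 2018, Section 6.2].

## 3 Related Work on Transfer and Unsupervised Alignment

Maurer *et al.* [2013] bound the statistical error of sparse-coded transfer within one feature space. For unpaired domains, Sturma *et al.* [2023] and Timilsina *et al.* [2024] give conditions under which shared linear components are identifiable. Our concern is the computation needed to exploit shared structure.

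The closest mathematical problems are Procrustes matching and shuffled regression. They correspond to $r=1$ and $T=k$, with every column of $L$ used exactly once and without a random sign. For $m=d\ge\mathrm{polylog}(k)$, Niu *et al.* [2026] recover the matching in polynomial time at sufficiently high constant correlation. Li [2025] proves that degree-$D$ tests fail when $D^4=o(d/m)$, or when $m=d$ and $D$ is small relative to the noise level. Gong *et al.* [2026] study the statistical limits of detection in shuffled regression.

These results do not cover the lifelong setting, in which tasks combine components and use a small fraction of the repository. That setting also resembles the planted random subgraph problem [Abram *et al.*, 2023; Bogdanov *et al.*, 2024], although the Gram matrices here have low rank and dependent entries. We know of no earlier matching bounds for it.

Several of our tools have precedents. Enumerating a few correspondences and then extending them is familiar from graph matching [Mossel & Xu, 2020], and partial enumeration gives subexponential algorithms for sparse PCA [Ding *et al.*, 2024]. Niu *et al.* [2026] extend a partial matching by correlating inner products. Proposition 2 uses the classical Hermite calculus [Janson, 1997], and conditioning in low-degree bounds appears in Bandeira *et al.* [2022]. Our reduction uses rejection kernels and Gaussian cloning [Brennan *et al.*, 2018] and the unfolding of hypergraphs [Brennan & Bresler, 2020].

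## 4 Problem Definition

Let $1\le r\le m\le d\le k$, $d\ge3$, and $1\le n\le m$. The repository $L\in\mathbb R^{d\times k}$ has independent $N(0,1)$ entries. We call its columns $L_j$ *atoms*.

Let $\mathcal S$ be the set of vectors in $\mathbb R^k$ with exactly $r$ nonzero entries, each equal to $\pm1/\sqrt r$. The codes $s_1,\dots,s_T$ are independent and uniform on $\mathcal S$, and they form the columns of $S$.

A projection $\Psi\in\mathbb R^{m\times d}$ is *well conditioned* if all its singular values lie in $[1/2,1]$. It is *uniformly random* if it consists of the first $m$ rows of a uniform element of $SO(d)$. The optimal policies and the rescaled estimates $y_t=\lambda\alpha_t$ are the columns of
$$\Theta=\Psi LS,\qquad Y=\lambda\Theta+Z,\qquad\lambda=\sqrt{n/m}. \tag{1}$$
Here $Z$ is standard Gaussian, and $\Psi,L,S,Z$ are independent.

The agent knows $L$, $Y$, and the numerical parameters. It outputs policies $\hat\Theta$ for all the tasks, with risk
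$$\mathcal R=\frac1{mT}\,\mathbb E\|\hat\Theta-\Theta\|_F^2 .$$
When $\Psi$ has orthonormal rows, $\theta_t\sim N(0,I_m)$. The zero policy then has risk $1$, and the best estimate based on $y_t$ alone has risk $m/(m+n)\ge1/2$.

Throughout, we put
$$\ell=r\log k,\qquad\Lambda=dm\,\ell^2/n^2 .$$
Since $n\le m\le d$, we always have $\Lambda\ge\ell^2$.

## 5 Cross-Domain Transfer by Guessing Seeds

Estimating $\Psi$ accurately by regression takes about $dm/n$ tasks with known codes. A much rougher estimate, built from only a fraction of order $\ell/n$ of these tasks, is enough to decode the others. Our algorithm guesses the codes of this smaller set of *seeds*.

Let $C_1$ be a large absolute constant, assume $n\ge C_1\ell$, and set
$$v=\lceil C_1\,dm\,\ell/n^2\rceil .$$
Then $C_1\ell\le v\le2dm/n$. If $T<4dm/n$, the algorithm outputs zero. Otherwise $T\ge 2v$, and it proceeds as follows.

### 5.1 Generating Candidate Codes

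A *guess* consists of a set $I\subset\{1,\dots,2v\}$ of size $v$ and a code $g_i\in\mathcal S$ for each $i\in I$. For every guess, form
$$\hat\Psi=\sum_{i\in I}y_i\,(Lg_i)^\top. \tag{2}$$
For each task $t>2v$, give atom $j$ the score $\langle\hat\Psi L_j,y_t\rangle$. Among the atoms not used by the guess, select the $r$ with the largest absolute scores. Their positions and the signs of their scores define $\hat s_t\in\mathcal S$. Give the first $2v$ tasks an arbitrary fixed code. Each guess thus produces a candidate $\hat S\in\mathcal S^T$.

### 5.2 Selecting the Policies

Let $P_{\hat S}$ be the orthogonal projector onto the row space of $L\hat S$. Select the candidate that minimizes $\|Y-YP_{\hat S}\|_F$, and output $\hat\Theta=YP_{\hat S}/\lambda$. This step refits the projection by least squares on all the tasks.

## 6 Theoretical Guarantees

We first analyze the algorithm. We then determine the required degree, and finally treat general polynomial-time learners.

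### 6.1 Successful Transfer

**Proposition 1.** *Let $\Psi$ be well conditioned and $n\ge C_1\ell$. Condition on the codes of $v$ seeds and one further task, and suppose their supports are pairwise disjoint. Under the correct guess for these seeds, the further task is decoded exactly with probability at least $1-C/k$.*

*Proof.* Number the seeds $1,\dots,v$ and the further task $0$. The vectors $x_i=Ls_i$ are independent standard Gaussians. Atom $j$ has score $\langle L_j,w\rangle$, where
$$w=\sum_{i=1}^va_ix_i,\qquad a_i=\langle y_i,y_0\rangle .$$

Condition on $(x_0,y_0)$, and set $h=\lambda\Psi^\top y_0$ and $\tau^2=\|h\|^2+\|y_0\|^2$. The pairs $(x_i,a_i)$ are independent and Gaussian, with $\operatorname{Var}a_i=\tau^2$ and $\operatorname{Cov}(x_i,a_i)=h$. Regressing $x_i$ on $a_i$ gives
$$w/V=h+\tau V^{-1/2}\xi ,$$
where $V=\sum_ia_i^2/\tau^2\sim\chi^2_v$, and $\xi\sim N(0,I-hh^\top/\tau^2)$ is independent of $V$.

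Since $d,m,v\ge C_1\log k$, all of the following hold with probability $1-C/k$:
$$\|x_0\|,\|\xi\|\le2\sqrt d,\qquad m/8\le\|\Psi x_0\|^2\le2m,\qquad\|z_0\|^2\le2m,\qquad V\ge v/2,$$
$$|\langle\Psi x_0,z_0\rangle|\le2\sqrt{m\log k},\qquad|\langle x_0,\xi\rangle|\le3\sqrt{d\log k}.$$
They imply $\|h\|\le3\sqrt n$ and $\tau V^{-1/2}\le6\sqrt{m/v}$. Put $\omega=\sqrt{dm/v}\le n/\sqrt{C_1\ell}$. For large $C_1$,
$$\langle x_0,w\rangle/V\ge n/8-2\sqrt{n\log k}-18\,\omega\sqrt{\log k}\ge n/16,$$
$$\|w\|/V\le3\sqrt n+12\,\omega\le15n/\sqrt{C_1\ell}.$$
Consequently $\langle x_0,w\rangle/\sqrt r>4\sqrt{\log k}\,\|w\|$.

Let $j$ be an atom not used by the seeds. The Gaussian vector $L_j-s_{0j}x_0$ has covariance at most $I$. It is uncorrelated with every $x_i$ and $z_i$, so it is independent of $w$. With probability at least $1-2/k$, every such $j$ therefore satisfies
$$|\langle L_j,w\rangle-s_{0j}\langle x_0,w\rangle|\le2\sqrt{\log k}\,\|w\| .$$
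The $r$ largest absolute scores thus have the correct positions and signs. □

**Theorem 1.** *If $\Psi$ is well conditioned, $n\ge C_1\ell$, and $Tr^2\le k$, then the algorithm uses at most $e^{C\Lambda}$ arithmetic operations and*
$$\mathcal R\le C\Big(\frac{dm}{nT}+\frac{r\log k}{n}\Big).$$
*If the codes of the first $2v$ tasks are supplied, the same risk bound is attained in polynomial time.*

*Proof.* There are at most $4^v(2k)^{rv}\le e^{C\Lambda}$ guesses. Each takes $\mathrm{poly}(k)\le e^{C\Lambda}$ operations. The zero output has risk at most $1$, so we may assume $T\ge4dm/n$.

Two independent supports meet with probability at most $r^2/k$. By Markov's inequality, with probability at least $1-4vr^2/k$, at least $v$ of the first $2v$ supports meet none of the other $2v-1$. Take the first $v$ such tasks with their true codes as a guess, or take any fixed guess if there are too few. Let $S^*$ be the resulting candidate.

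A later task meets one of these seeds with probability at most $vr^2/k$. By Proposition 1,
$$\frac1T\sum_t\Pr(s_t^*\ne s_t)\le\frac{2v}T+\frac{5vr^2}k+\frac Ck\le\frac{C\,dm}{nT}.$$
Apply (F1) to $H=\max_{s\in\mathcal S}\|\Psi Ls\|^2$, noting that $\log|\mathcal S|\le2\ell\le m$. A wrong code contributes squared error at most $4H$, so
$$\frac1{mT}\,\mathbb E\|\Psi L(S^*-S)\|_F^2\le C\Big(\frac{dm}{nT}+\frac1m\Big). \tag{3}$$

For $S'\in\mathcal S^T$, project the rows of $Z$ onto the sum of the row spaces of $LS$ and $LS'$. This sum has dimension at most $2d$. Let $\zeta$ be the largest Frobenius norm of these projections. By (F1), $\mathbb E\zeta^2\le C(dm+T\ell)$.

Set $a=\lambda\|\hat\Theta-\Theta\|_F$ and $a_*=\lambda\|\Psi L(S^*-S)\|_F$. The selection rule gives $\|Y-\lambda\hat\Theta\|_F\le\|Y-\lambda\Psi LS^*\|_F$. Expanding the squares yields $a^2-2\zeta a\le a_*^2+2\zeta a_*$, and hence $a\le a_*+2\zeta$. Square this, take expectations, divide by $\lambda^2mT=nT$, and use (3).

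The argument needs only that $S^*$ is among the candidates. If the first $2v$ codes are supplied, this one candidate can be computed directly. □

### 6.2 The Degree Required for Transfer

The lower bound compares two independent explanations of the same data. Their agreement factors into a part involving the projections and a part involving the codes. Proposition 2 reduces the problem to this agreement, and Propositions 3 and 4 control the two parts.

**Proposition 2.** *Let $\mathcal C$ be a random matrix. Given $\mathcal C$, let $x,y$ be jointly Gaussian vectors, each standard, with $\mathbb E[yx^\top\mid\mathcal C]=\mathcal C$. Let $x'$ and $\mathcal C'$ be independent copies of $x$ and $\mathcal C$, and put*
$$W=\sum_{j=1}^D\frac1j\big|\operatorname{tr}(\mathcal C\mathcal C'^\top)^j\big| .$$
*Let $f(x,y)$ be a polynomial of degree at most $D$ in $x$, with measurable coefficients in $y$ and $\|f(x',y)\|_2<\infty$. Then*
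$$\big(\mathbb Ef(x,y)-\mathbb Ef(x',y)\big)^2\le\|f(x',y)\|_2^2\;\sum_{q=1}^D\frac{\mathbb EW^q}{q!}.$$

*Proof.* Expand $f$ in products $H_\alpha(x)H_\beta(y)$ of orthonormal Hermite polynomials. Only terms with $|\alpha|\le D$ occur. The squared coefficients sum to $\|f(x',y)\|_2^2$, and the constant coefficient is $\mathbb Ef(x',y)$.

Compare coefficients in the identity
$$\mathbb E\big[e^{\langle a,x\rangle-\|a\|^2/2}\,e^{\langle b,y\rangle-\|b\|^2/2}\mid\mathcal C\big]=e^{b^\top\mathcal Ca}.$$
This shows that $\mathbb E[H_\beta(y)H_\alpha(x)\mid\mathcal C]$ vanishes unless $|\alpha|=|\beta|$. For $|\alpha|=|\beta|=i$, these numbers form the matrix of the symmetric power $\mathrm{Sym}^i\mathcal C$ in orthonormal bases. By Cauchy–Schwarz, it suffices to bound
$$\sum_{i=1}^D\|\mathbb E\,\mathrm{Sym}^i\mathcal C\|_F^2=\mathbb E\sum_{i=1}^D\operatorname{tr}\mathrm{Sym}^i(\mathcal C\mathcal C'^\top).$$

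For any square matrix $M$, we have the identity of formal power series
$$\sum_{i\ge0}z^i\operatorname{tr}\mathrm{Sym}^iM=\sum_{q\ge0}\frac1{q!}\Big(\sum_{j\ge1}\frac{z^j\operatorname{tr}M^j}{j}\Big)^q .$$
Only terms with $1\le q\le D$ and $j\le D$ contribute to $z,\dots,z^D$. Bounding each such term by its absolute value completes the proof. □

**Proposition 3.** *Let $A$ be the upper left $m\times m$ block of a uniform $O\in SO(d)$, and let $\rho=\sqrt{m/d}$. For integers $j,q\ge1$:*

1. $\|\operatorname{tr}A^j\|_q\le Cj^2\rho\sqrt q$.
2. *If $m\le d/1200$ and $j\le d^2$, then $\|\operatorname{tr}A^j\|_q\le C(j^32^{-j}\rho\sqrt q+q/d)$.*

*Proof.* Let $P$ project onto the first $m$ coordinates and put $M=PO$. Then $\operatorname{tr}A^j=\operatorname{tr}M^j$ is $j\sqrt m$-Lipschitz in $O$. By (F2), its centered $L^q$ norm is at most $C_0j\rho\sqrt q$.

To control the mean, replace $O$ by $O\exp(t(e_ae_b^\top-e_be_a^\top))$, which leaves its law unchanged. Differentiate $\mathbb E(M^j)_{ab}$ at $t=0$ and sum over $a,b$. This gives
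$$(d-1)\,\mathbb E\operatorname{tr}M^j=\sum_{i=1}^{j-1}\mathbb E\big[\langle M^i,M^{j-i}\rangle-\operatorname{tr}M^i\operatorname{tr}M^{j-i}\big]. \tag{4}$$

Let $C_2=2+2C_0$. We claim that $\|\operatorname{tr}M^j\|_2\le C_2j\rho$ for $j\le\sqrt d/C_2$. If this holds for all smaller indices, the right side of (4) has absolute value at most $jm+C_2^2\rho^2j^3/6\le7jm/6$. The mean thus has absolute value at most $2j\rho$, and adding the centered norm proves the claim. Part 1 follows for these $j$. For larger $j$, we have $|\operatorname{tr}A^j|\le m\le C_2^2j^2\rho$.

For part 2, use a $1/4$-net of the unit sphere of $\mathbb R^m$ and the spherical cap bound to obtain
$$\Pr(\|A\|>1/4)\le9^{2m}e^{-d/128}\le e^{-d/256}. \tag{5}$$
Let $\delta$ be the Frobenius distance from $A$ to the operator norm ball of radius $1/4$. It is $1$-Lipschitz and vanishes with probability at least $1/2$. Hence (F2) gives $\|\delta^2\|_q\le Cq/d$.

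Obtain $A_0$ from $A$ by truncating its singular values at $1/2$. Since $(\sigma-\frac12)_+\le(\sigma-\frac14)_+^2$, the nuclear norm of $A-A_0$ is at most $\delta^2$. Telescoping gives
$$|\operatorname{tr}A^j-\operatorname{tr}A_0^j|\le\delta^2\sum_{i\ge0}2^{-i}=2\delta^2 .$$
Truncation is projection onto a convex set, so $\operatorname{tr}A_0^j$ is $j2^{1-j}\sqrt m$-Lipschitz. The centered $L^q$ norm of $\operatorname{tr}A^j$ is therefore at most $C(j2^{-j}\rho\sqrt q+q/d)$.

Finally, $\|M^i\|_F\le\sqrt m\|A\|^{i-1}$ and $|\operatorname{tr}M^i|\le m\|A\|^i$. So the bracket in (4) has absolute value at most
$$m\|A\|^{j/2-1}\big(1+|\operatorname{tr}M^{\min(i,j-i)}|\big).$$
Cauchy–Schwarz, part 1, and (5) give $|\mathbb E\operatorname{tr}A^j|\le Cj^3\rho^2(2^{-j}+e^{-d/512})$. For $j\le d^2$, the second term is at most $C/d$. □

**Proposition 4.** *Fix $\varepsilon\in(0,1)$ and $b\ge1$. Let $k$ be sufficiently large and $Tr^2\le k^{1-\varepsilon}$. Let $K$ be a matrix with rows $\kappa_1^\top,\dots,\kappa_k^\top$. Suppose that, after reordering and deleting zero rows, $K$ is block diagonal with at most $T$ blocks of at most $br$ rows each. Suppose also that $\|K\|^2\le\beta$ and $\max_a\|\kappa_a\|^2\le\Delta$.*

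*Let $B=K^\top\Pi K$, where $\Pi$ is a uniform signed permutation matrix. Then there is a variable $X=X(\Pi)\ge0$ such that, for all integers $j,q\ge1$,*
$$|\operatorname{tr}B^j|\le\Delta\beta^{j-1}X,\qquad\mathbb EX^q\le30\,b^2k^{-\varepsilon/2}\,q!\,\Big(\frac2{\varepsilon\log k}\Big)^q.$$

*Proof.* Write $\Pi e_a=\sigma_ae_{\pi(a)}$. Form a directed multigraph whose vertices are the blocks. Whenever rows $a$ and $\pi(a)$ both belong to blocks, draw an arc from the block of $a$ to the block of $\pi(a)$. Let $X$ count the arcs that lie on closed directed walks, including loops.

We have $B=\sum_a\sigma_a\kappa_{\pi(a)}\kappa_a^\top$, and therefore
$$\operatorname{tr}B^j=\sum_a\sigma_a\,\kappa_a^\top B^{j-1}\kappa_{\pi(a)}.$$
A nonzero term requires a walk of length $j-1$ from the block of $\pi(a)$ back to the block of $a$. There are thus at most $X$ nonzero terms, each of absolute value at most $\Delta\beta^{j-1}$.

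Put $\vartheta=\frac\varepsilon2\log k$ and $x=e^{1+\vartheta}/k$. The permutation contains any prescribed set $F$ of pairs $(a,a')$ with probability at most $(e/k)^{|F|}$, because $k!/(k-i)!\ge(k/e)^i$.

Suppose the arcs counted by $X$ touch $u\ge1$ blocks. Each of these blocks has a nonempty set of outgoing arcs among them, chosen from at most $ub^2r^2$ possible pairs. Summing $e^{\vartheta|F|}(e/k)^{|F|}=x^{|F|}$ over all such sets $F$ gives
$$\mathbb Ee^{\vartheta X}-1\le\sum_{u=1}^T\binom Tu\big((1+x)^{ub^2r^2}-1\big)^u\le\sum_{u\ge1}(2e\,Tb^2r^2x)^u\le30\,b^2k^{-\varepsilon/2}.$$
Here we used $\binom Tu\le(eT/u)^u$ and the fact that $Tb^2r^2x\le eb^2k^{-\varepsilon/2}$ is small. The moment bound follows from $(\vartheta X)^q/q!\le e^{\vartheta X}-1$. □

In the next two theorems, $L'$ is an independent copy of $L$, representing a repository unrelated to the new domain. *Degree* always means degree in the repository argument. The dependence on the remaining data may be any measurable function.

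**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $k$ be sufficiently large, $Tr^2\le k^{1-\varepsilon}$, and $\Psi$ uniformly random. There is an event $\mathcal E$, determined by $S$ and of probability at least $1-1/k$, such that:*

1. *Every $f$ of degree at most $c_\varepsilon\Lambda$ with $\|f(L',Y)\|_2<\infty$ satisfies*
$$\big|\mathbb E\big[\mathbf 1_{\mathcal E}\big(f(L,Y)-f(L',Y)\big)\big]\big|\le k^{-\varepsilon/5}\,\|f(L',Y)\|_2. \tag{6}$$

2. *If $r\log^2k\le m\le d/1200$, then (6) also holds with the exact optimal policies $\Theta$ in place of $Y$, for degree at most $c_\varepsilon\ell^2d/m$.*

3. *If the entries of a learner $\hat\Theta$ have degree at most $c_\varepsilon\Lambda/2$, and $\mathbb E\|\hat\Theta(L',Y)\|_F^4\le k^{\varepsilon/5}(mT)^2$, then*
$$\mathcal R\ge\frac m{m+n}-Ck^{-\varepsilon/10}.$$

The moment condition in part 3 says that an unrelated repository does not make the output polynomially larger than the true policies.

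*Proof.* **The event.** Let $b=\lceil4/\varepsilon\rceil$, and join two tasks when their supports meet. Let $\mathcal E$ be the event that every connected component has at most $b$ tasks and no two supports share more than $b$ atoms.

A given tree on $b+1$ tasks is present with probability at most $(r^2/k)^b$, as one sees by removing leaves. A given pair shares more than $b$ atoms with probability at most $(r^2/k)^{b+1}$. Counting labeled trees gives
$$\Pr(\mathcal E^c)\le e^{b+1}Tk^{-\varepsilon b}+T^2k^{-\varepsilon b}\le1/k .$$

Generate the codes as $S=\Pi S_0$, where $S_0$ has the law of $S$ and $\Pi$ is an independent uniform signed permutation. The event $\mathcal E$ depends only on $S_0$. By Jensen's inequality, it suffices to prove (6) conditionally on each $S_0$ in $\mathcal E$.

**Part 1.** For later use, we allow any $\lambda^2\le2n/m$ in (1). Set
$$\Sigma=I+\lambda^2S_0^\top S_0,\qquad K=\lambda S_0\Sigma^{-1/2}.$$
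Given $(\Psi,\Pi)$, the matrix $\tilde Y=Y\Sigma^{-1/2}$ is standard Gaussian and is jointly Gaussian with $L$. Their cross-covariance is the linear map $\mathcal C:L\mapsto\Psi L\Pi K$. For an independent copy $(\Psi',\Pi')$,
$$\operatorname{tr}(\mathcal C\mathcal C'^\top)^j=\operatorname{tr}A^j\operatorname{tr}B^j,\qquad A=\Psi\Psi'^\top,\quad B=K^\top\Pi'^\top\Pi K .$$
The matrices $A$ and $B$ are independent and have the laws in Propositions 3 and 4. The blocks of $K$ correspond to the components of tasks. Since $\|S_0\|^2\le b$ and each atom is used at most $b$ times, we may take $\beta=2b/(1+2b)$ and $\Delta=2bn/(mr)$.

Let $D$ be the degree, and put $N=\sum_{j\le D}\beta^{j-1}|\operatorname{tr}A^j|/j$. Then $W\le\Delta XN$, and independence gives
$$\frac{\mathbb EW^q}{q!}\le30\,b^2k^{-\varepsilon/2}\Big(\frac{2\Delta\|N\|_q}{\varepsilon\log k}\Big)^q. \tag{7}$$
By Proposition 3(1), $\|N\|_q\le C\rho\sqrt q/(1-\beta)^2$. The bracket in (7) is therefore at most $C_\varepsilon\sqrt{q/\Lambda}$. For small $c_\varepsilon$, this is at most $1/2$ for all $q\le D$. Proposition 2 now gives (6), since $\sqrt{30}\,b\,k^{-\varepsilon/4}\le k^{-\varepsilon/5}$ for large $k$.

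**Part 2.** Let the columns of $K$ be an orthonormal basis for the column space of $S_0$, chosen component by component. Then $\tilde Y=\Psi L\Pi K$ is standard Gaussian and $\Theta=\tilde YK^\top S_0$. The argument for (7) applies with $\beta=1$.

We may take $\Delta=2b^2/r$. This is trivial if $r<2b^2$. Otherwise, every off-diagonal absolute row sum of $S_0^\top S_0$ is at most $b^2/r\le1/2$. Hence $KK^\top\preceq2S_0S_0^\top$, whose diagonal entries are at most $2b/r$.

The assumption on $m$ gives $D\le c_\varepsilon rd\le d^2$. By Proposition 3(2), $\|N\|_q\le C(\rho\sqrt q+(q/d)\log k)$. For $q\le D$ and small $c_\varepsilon$, the bracket in (7) is thus at most
$$C_\varepsilon\Big(\sqrt{\frac{qm}{d\ell^2}}+\frac q{rd}\Big)\le\frac12 .$$
We conclude as before.

**Part 3.** Let $Y^\circ=\lambda\Theta+Z^\circ$ be a second observation with fresh noise. Then $(Y+Y^\circ)/\sqrt2$ follows (1) with $\lambda^2$ doubled, while $Y-Y^\circ$ is independent noise. By conditioning on $Y-Y^\circ$, we see that (6) also holds for functions of $(L,Y,Y^\circ)$. Apply it to
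$$f=\frac{\|\hat\Theta\|_F^2-(2/\lambda)\langle\hat\Theta,Y^\circ\rangle}{mT}.$$
The moment condition and $nT\ge1$ give $\|f(L',Y,Y^\circ)\|_2\le Ck^{\varepsilon/10}$.

With either repository as input, averaging $f$ over $Z^\circ$ yields $(\|\hat\Theta-\Theta\|_F^2-\|\Theta\|_F^2)/(mT)$. Therefore
$$\mathcal R\ge\frac1{mT}\,\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat\Theta(L',Y)-\Theta\|_F^2\big]-Ck^{-\varepsilon/10}.$$

Condition on $S$. If the support of task $t$ meets no other support, then $(\theta_t,y_t)$ is independent of $L'$ and of all the other observations. Its expected squared error is then at least the Gaussian Bayes error $m/(1+\lambda^2)$. This situation and $\mathcal E$ occur together with probability at least $1-k^{-\varepsilon}-1/k$, which proves the claim. □

The degree in part 1 cannot be raised by more than a constant factor.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $k\to\infty$. Suppose $\Psi$ is uniformly random, $n\ge C_1\ell$, and $8dm/n\le T\le k^{1-\varepsilon}/r^2$. There is $f\ge0$ of degree at most $C\Lambda$ such that $\|f(L',Y)\|_2\le1$, while $f(L,Y)\ge e^\Lambda$ with probability $1-o(1)$.*

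*Proof.* Put $q=\lceil v\ell\rceil$. Then $\Lambda\le q\le C\Lambda$ and $q\le4d\min(v,m)$. In the rest of this proof, constants do not depend on $C_1$.

A *double guess* $G$ consists of disjoint sets $I_1,I_2\subset\{1,\dots,4v\}$ of size $v$, together with codes for their members that have pairwise disjoint supports. There are at most $3^{4v}(2k)^{2rv}\le e^{3q}$ double guesses. Define $\hat\Psi_1,\hat\Psi_2$ by (2), and set
$$F_G=\langle\hat\Psi_1,\hat\Psi_2\rangle,\qquad H_G=Y_{I_1}^\top Y_{I_2}.$$
Call $G$ *tame* if $\|H_G\|_F\le Cv\sqrt m$ and $\|H_G\|\le C(v+\sqrt{vm})$. Tameness does not involve the repository argument.

With input $L'$, we have $F_G=\operatorname{tr}(X_1H_GX_2^\top)$, where $X_1,X_2$ are standard $d\times v$ Gaussian matrices independent of each other and of $Y$. For tame $G$, (F3) bounds the conditional $L^{4q}$ norm of $F_G$ by $C_3v\sqrt{qdm}$. Hence
$$f=e^{-3q}\sum_{G\text{ tame}}\Big(\frac{F_G}{C_3v\sqrt{qdm}}\Big)^{2q}$$
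has degree $4q$ and satisfies $\|f(L',Y)\|_2\le1$.

Now use input $L$. By Markov's inequality, a double guess consisting of true codes exists with probability at least $1-8vr^2/k=1-o(1)$. Fix one as a function of $S$, and condition on $(S,\Psi)$. The matrices $Y_{I_1},Y_{I_2}$ are independent, with independent $N(0,1+\lambda^2)$ entries. By the Gaussian matrix norm bounds, this guess is tame with probability $1-o(1)$.

The matrices $\hat\Psi_1,\hat\Psi_2$ are independent, each with mean $v\lambda\Psi$. Each has covariance at most $3vI$, since $\operatorname{Var}(y_i^\top ULs_i)\le3\|U\|_F^2$ for every $U$. Therefore
$$\mathbb EF_G=v^2n,\qquad\operatorname{Var}F_G\le6v^3n+9v^2dm=o(v^4n^2).$$
With probability $1-o(1)$, we have $F_G\ge v^2n/2$. The ratio in the definition of $f$ is then at least $\sqrt{C_1}/(3C_3)$, which exceeds $e^2$ for large $C_1$. This single term gives $f(L,Y)\ge e^q\ge e^\Lambda$. □

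### 6.3 General Polynomial-Time Learners

We use the following assumption from Brennan & Bresler [2020, Conjecture 2.3], in its vanishing-advantage form. As is customary for Gaussian reductions, our model of computation allows real arithmetic and Gaussian sampling.

**Conjecture (partite hypergraph planted clique).** *Fix $s\ge3$, and divide $N$ vertices into $o(\sqrt N)$ known parts of equal size. Under $H_0$, each set of $s$ vertices is an edge independently with probability $1/2$. Under $H_1$, one uniformly random vertex is also chosen from each part, and all sets of $s$ chosen vertices become edges. For every randomized polynomial-time test, the acceptance probabilities under $H_0$ and $H_1$ differ by $o(1)$.*

**Theorem 4.** *Assume the conjecture, and fix an integer $p\ge2$. Let $d\to\infty$ with*
$$m\mid d,\qquad k=rd^p,\qquad T=m^p,\qquad T^2r^2=o(k),\qquad n=o(m/\log^2k).$$
*If $\Psi$ is uniformly random, every randomized polynomial-time learner has risk at least $1-o(1)$.*

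*Proof.* Suppose some learner has risk at most $1-\delta$ along a subsequence, for a fixed $\delta>0$. Take $s=p+1$ and $N=sd$, with $sm$ parts. The condition $T^2r^2=o(k)$ implies $m=o(\sqrt d)$, so the conjecture applies. We construct a test that contradicts it.

**Unfolding.** Divide the parts into $s$ groups of $m$ parts each. Form a binary $d\times d^p$ matrix whose rows are the vertices of the first group. Its columns are the tuples with one vertex from each remaining group, and its entries indicate edges. The parts divide the rows into $m$ classes and the columns into $T$ classes.

Under $H_0$, all entries are independent fair bits. Under $H_1$, one row $a(i)$ from each class $i$ and one column $j(t)$ from each class $t$ span a submatrix of ones. Given the clique, the other entries are independent fair bits.

**Converting bits to Gaussians.** Let $\mu=\sqrt2\lambda=o(1/\log k)$, and let $\phi$ be the standard normal density. For independent standard normals $x,z$, write the density of $x$ given $\mu x+z=y$ as $R(x,y)\phi(x)$. Bayes' rule gives $R(x,y)\le\sqrt{1+\mu^2}\,e^{\mu xy}$. Hence $\eta(y)=\Pr(R>2\mid y)$ satisfies
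$$\mathbb E\eta(y)\le\Pr(\mu|xy|>1/3)\le Ce^{-c/\mu},$$
which is smaller than every inverse power of $k$.

Draw $Y^+\in\mathbb R^{m\times T}$ with independent $N(0,1+\mu^2)$ entries. For a bit in row class $i$ and column class $t$, set $y=Y^+_{it}$ and $g(x)=\min(R(x,y)/2,1)$. Replace a one by a sample with density proportional to $g\phi$. Replace a zero by a sample with density proportional to $(1-g)\phi$.

We have $0\le\frac12-\int g\phi\le\eta(y)/2$. So, within total variation distance $\eta(y)$, a fair bit produces the density $\phi$ and a planted one produces $R\phi$. Rejection sampling with at most $k$ trials per entry adds negligible error.

Call the resulting matrix $L_0$. Up to total variation distance $o(1)$, it is standard Gaussian under both hypotheses, and it relates to $Y^+$ as follows. Under $H_0$, the two are independent. Under $H_1$, $Y^+_{it}$ equals $\mu(L_0)_{a(i),j(t)}$ plus independent standard noise.

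**Producing the model.** Replace each column $x$ of $L_0$ by $r$ columns, sampled as independent standard Gaussian vectors conditioned to have sum $\sqrt r\,x$. Apply a uniform signed permutation to the $k$ columns, and multiply on the left by a uniform rotation. Call the result $L$.

In the ideal Gaussian law just described, $L$ is standard Gaussian and independent of the clique, the permutation, and the rotation. Under $H_1$, we have $Y^+=\mu\Psi LS+Z^+$ with standard Gaussian noise $Z^+$. Here $\Psi$ is uniformly random, and $S$ is independent of $\Psi$ and uniform among code matrices with disjoint supports. This law of $S$ is within $T^2r^2/k=o(1)$ of the law in Section 4.

Draw a fresh standard Gaussian matrix $G$, and put
$$Y=(Y^++G)/\sqrt2,\qquad Y^\circ=(Y^+-G)/\sqrt2 .$$
Under $H_1$, these are two observations of the form (1) with independent noise.

**The test.** Run the learner on $(L,Y)$. Accept if $\hat\Theta\ne0$ and
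$$U=\langle\hat\Theta,Y^\circ\rangle/\|\hat\Theta\|_F\ge\tfrac14\sqrt{\delta nT}.$$

Under $H_1$, Markov's inequality gives $\|\hat\Theta-\Theta\|_F^2\le(1-\delta/2)mT$ with probability at least $\delta/2-o(1)$. Also, $\|\Theta\|_F^2\ge(1-\delta/4)mT$ with probability $1-o(1)$. When both hold,
$$2\langle\hat\Theta,\Theta\rangle\ge\|\hat\Theta\|_F^2+\delta mT/4\ge\|\hat\Theta\|_F\sqrt{\delta mT}.$$
Then $U$ is at least $\frac12\sqrt{\delta nT}$ plus an independent standard normal. Since $nT\to\infty$, the test accepts with probability at least $\delta/2-o(1)$.

Under $H_0$, $Y^\circ$ equals $\frac{\lambda^2}{1+\lambda^2}Y$ plus Gaussian noise that has entrywise variance at most $2$ and is independent of $(L,Y)$. Thus
$$U\le\lambda^2\|Y\|_F+O_P(1)=O_P(\lambda\sqrt{nT}+1).$$
Since $\lambda\to0$, the test accepts with probability $o(1)$. This contradicts the conjecture. □

## 7 Implications for Lifelong Learning

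Consider a uniformly random projection in the regime $n\gg\ell$ and $dm/n\ll T\le k^{1-\varepsilon}/r^2$. Here the repository reduces the risk from at least $1/2$ to $o(1)$, and our theorems have the following consequences.

**Experience trades against computation.** Single-task learning needs on the order of $m$ rollouts to reduce the risk by a constant factor. Saving a factor $F=m/n$ of these rollouts corresponds to $\Lambda=(d/m)\ell^2F^2$. When $n=m=d$ and $r$ is constant, our algorithm takes time $k^{O(\log k)}$ and the required degree is $\Theta(\log^2k)$. As $n$ approaches $\ell$, the exponent approaches $dm$, the number of entries in $\Psi$.

**More tasks do not lower the degree.** The exponent $\Lambda$ does not depend on $T$ anywhere in this regime. For general learners, take $d=m^3$, $r=1$, $n=\lfloor\sqrt m\rfloor$, and $p\ge4$ in Theorem 4. There are then $T=d^{p/3}$ tasks, and Theorem 1 gives risk $o(1)$. Under the conjecture, every polynomial-time learner still has risk $1-o(1)$, however large the fixed value of $p$ is.

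**A little supervision removes the search.** Supplying the codes of $2v=O(dm\ell/n^2)$ tasks makes our algorithm run in polynomial time. When $n=m=d$, this is only $O(r\log k)$ hand-coded correspondences for a mapping with $d^2$ entries.

These conclusions have limits. They concern random repositories and a quadratic model of return, so they do not contradict the experiments of Bou Ammar *et al.* [2015] on small physical systems. Theorem 2 is a degree bound rather than a running-time bound, and algebraic methods can outperform polynomials on exact data such as that in part 2. Theorem 4 covers all polynomial-time learners, but it is conditional and applies to a smaller range of parameters.

## 8 Conclusion

In a Gaussian model of cross-domain lifelong learning, where the new domain uses a polynomially small fraction of the repository, the exponent $dm(r\log k/n)^2$ governs autonomous transfer. It bounds the logarithm of the running time of a successful learner, and it is the degree required even to recognize the relevant repository. Under the planted clique conjecture above, the factorization $\theta=\Psi Ls$ alone does not guarantee transfer that is both autonomous and efficient. Such a guarantee needs something further, such as structure in the repository or a few supplied correspondences.
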